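# Testing Symmetric Markov Chains From Short Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daskalakis, Dikkala and Gravin compare two Markov chains through the spectral radius of the entrywise geometric mean of their transition matrices. For symmetric chains on $n$ states at distance $\varepsilon$, they show that $O(\log n/\varepsilon)$ steps from any starting state tell the two apart. They also test identity to a chain of hitting time $O(n/\varepsilon)$ from $\tilde O(n/\varepsilon)$ consecutive steps. We determine how far the trajectories in these results can be shortened.

For small $\varepsilon$, the worst-case distinguishing length is $(1+o(1))\frac{\ln n}{4\varepsilon}$. If the chain is restarted after a fraction $a\le1$ of this length, then $n^{(1+a)^2/(4a)+o(1)}$ trajectories are necessary and sufficient for identity testing. At length $1/\varepsilon$ the number is $n^{\Theta(\log n)}$. If a single trajectory is reset with probability $c\varepsilon$ per step, its optimal length is $n^{(1+\sqrt{1+c})/2+o(1)}/\varepsilon$. One construction gives all the lower bounds. To show that it is optimal, we prove that no symmetric walk is much less likely to escape early than a biased walk on a line with the same volume and spectral radius.

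## 1 Introduction

A Markov chain can rarely be watched for as long as we please. A deck of cards is shuffled a few times and then replaced by a fresh one, and a simulation is stopped and launched again from its initial state. The data then consist of many short trajectories with a common starting point that we did not choose.

Daskalakis, Dikkala and Gravin [DDG18] introduced identity testing of a symmetric chain from one uninterrupted trajectory. For transition matrices $P,Q$ on $[n]$, they proposed the distance
$$\mathrm{Dist}(P,Q)=1-\rho\Big(\big[\sqrt{P_{ij}Q_{ij}}\,\big]_{i,j}\Big),$$
where $\rho$ is the spectral radius. Given $Q$, the problem is to decide with probability $2/3$ between
$$P=Q\qquad\text{and}\qquad \mathrm{Dist}(P,Q)\ge\varepsilon. \tag{1}$$

Their case for this distance rests on the *minimal distinguishing length*. This is the least $\ell$ such that, from every starting state, the $\ell$-step trajectories of $P$ and $Q$ have total variation distance at least $2/3$. For symmetric chains at distance $\varepsilon$, their Claim 2 places it between $\Omega(1/\varepsilon)$ and $O(\log n/\varepsilon)$. One might therefore hope to replace their long trajectory by about $n$ trajectories of length about $1/\varepsilon$. The following example shows the obstacle.

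**The Tree Example:** Take a ball in the $d$-regular tree, $d\ge3$. Let $P$ and $Q$ both cross each tree edge with probability $1/d$, and let them spend the remaining probability at the leaves on disjoint sets of edges between leaves. Then $\mathrm{Dist}(P,Q)\ge 1-2\sqrt{d-1}/d$, whatever the radius. However, a trajectory from the root reveals nothing unless it reaches a leaf, and for a short trajectory this is a large deviation.

The question is how bad this effect can be over all symmetric chains, and what it costs a tester.

**Our Results.** We find the exact exponent of this cost. Let $k^*(n,\varepsilon,\ell)$ be the number of independent $\ell$-step trajectories, all from one worst-case state, needed to solve (1) for symmetric chains. Let $\cosh\theta=1/(1-\varepsilon)$ with $\theta>0$, and put
$$R_\ell(L)=\sup_{u\ge0}\Big\{uL-\ell\ln\frac{\cosh((1+2u)\theta)}{\cosh\theta}\Big\}.$$
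Theorems 4.4 and 5.1 show that, for every fixed $\delta>0$ and all large $n$,
$$n^{1-\delta}\,e^{R_\ell((1-\delta)\ln n)}\ \le\ k^*(n,\varepsilon,\ell)\ \le\ O_\delta(n\ln n)\,e^{R_\ell((1+\delta)\ln n)}.$$
The upper bound holds for all $\ell$ and all $\varepsilon\le 1/2$. The lower bound also requires $|\ln(\varepsilon\ell)|=o(\ln n)$, which covers every length within a polylogarithmic factor of $1/\varepsilon$. As $\varepsilon\to0$ we obtain the following (Corollary 5.5).

| Length $\ell$ | Number of trajectories $k^*$ |
|---|---|
| $a\ln n/(4\varepsilon)$, fixed $a\ge1$ | $n^{1+o(1)}$ |
| $a\ln n/(4\varepsilon)$, fixed $a\le1$ | $n^{(1+a)^2/(4a)+o(1)}$ |
| $C/\varepsilon$, with $\varepsilon=o(1/\ln^2n)$ | $\exp\big((1+o(1))\ln^2n/(16C)\big)$ |
| $a\ln n/\sqrt{8\varepsilon}$, fixed $a<1$, with $\varepsilon=n^{-o(1)}$ | $\infty$ |

The hard reference chain has hitting time $O(n/\varepsilon)$. The tester of [DDG18] therefore handles it with $\tilde O(n/\varepsilon)$ consecutive steps, and the extra cost is caused by the restarts alone.

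Two further results concern a single trajectory.

- The largest possible minimal distinguishing length is $(1+o(1))\ln n/(2\theta\tanh\theta)$. So the logarithm in Claim 2 of [DDG18] is necessary, and for small $\varepsilon$ the constant in front of $\ln n/\varepsilon$ is $1/4$. Their proof gives $3/2$, and Cauchy–Schwarz gives $1/2$.
- Suppose the trajectory is sent back to its start with probability $c\varepsilon$ at each step, where $\varepsilon\to0$. The optimal length for (1) is then $n^{(1+\sqrt{1+c})/2+o(1)}/\varepsilon$. Thus every fixed $c>0$ rules out near-linear testing, and $c=8$ makes it quadratic.

The main work is to show that no pair of symmetric chains behaves worse than our tree-like construction (Theorem 3.1). This requires a sharp *lower* bound on a large-deviation probability, using only the number of states and one eigenvalue.

**Related Work.** For one uninterrupted trajectory, [DDG18] prove a lower bound of $\Omega(n/\varepsilon)$ and conjecture that it is tight. We do not address that conjecture. Cherapanamjeri and Bartlett [CB19] removed the hitting time from the upper bound, obtaining $\tilde O(n/\varepsilon^4)$. Reversible chains are treated in [FW22, WW23], and estimation under the corresponding divergence in [BKW26]. Parametric learning from many trajectories is studied in [TFS24, SZZ+25]. We know of no earlier bounds for (1) under forced restarts.

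The closest mathematics comes from random walks on groups and graphs. Ledrappier [Led92] bounded the entropy of a symmetric walk on a group from below by $4(1-\rho)$. Gouëzel, Mathéus and Maucourant [GMM15] sharpened this to $2\theta\tanh\theta$, where $\cosh\theta=1/\rho$. The same constant governs mixing on Ramanujan graphs [LP16]. Our Lemma 3.2 applies the symmetrization and convexity method of [Led92, GMM15] to powers of a Laplace transform, in the spirit of the reverse Stroock–Varopoulos inequalities of [MOS13].

Virág [Vir02] showed that the biased walk is the *fastest* for a given distance and volume. We need a statement in the other direction: it is the *slowest* for a given spectral radius and volume. In that direction a comparison of Laplace transforms does not by itself bound the tail. Finally, the threshold in the last row of the table corresponds to the classical Chebyshev bound on graph distances [CFM94].

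**Organization.** Section 2 fixes notation. Section 3 bounds the distance between short words for all symmetric chains, and Section 4 turns this bound into a tester. Section 5 gives the matching lower bounds.

## 2 Preliminaries

Throughout, $0<\varepsilon\le1/2$, and $\varepsilon$ and $\ell$ may depend on $n$. We write $H^2(p,q)=1-\sum_i\sqrt{p_iq_i}$ for the squared Hellinger distance, so that $H^2\le d_{\rm TV}$, and $\mathrm{KL}$ for relative entropy. The law of an $\ell$-step trajectory, or *word*, of $P$ from the starting state $s_0$ is $\mathcal W_P^\ell$.

### 2.1 The Killed Walk

Let $P,Q$ be symmetric with $\mathrm{Dist}(P,Q)\ge\varepsilon$, and let $A_{xy}=\sqrt{P_{xy}Q_{xy}}$. The matrix $A$ is symmetric and its row sums are at most $1$. The *killed walk* moves from $x$ to $y$ with probability $A_{xy}$ and otherwise dies. Let $\tau\ge1$ be the step at which it dies. Summing over words gives the identity of Kazakos [Kaz78; DDG18, Lemma 3.1]:
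$$H^2(\mathcal W_P^\ell,\mathcal W_Q^\ell)=1-(A^\ell\mathbf 1)_{s_0}=\Pr\nolimits_{s_0}[\tau\le\ell]. \tag{2}$$

For $B\subseteq[n]$, let $\tau_B$ be the first step at which the walk dies or leaves $B$. It is the lifetime of the walk defined by the principal submatrix $A_B$, and $\rho(A_B)\le1-\varepsilon$.

### 2.2 The Rate Function

Let $h=2\theta\tanh\theta$. For $u>-1/2$ define
$$\Lambda_\theta(u)=\ln\frac{\cosh((1+2u)\theta)}{\cosh\theta}=\int_1^{1+2u}\theta\tanh(x\theta)\,dx .$$
We write $\Lambda=\Lambda_\theta$, so that $R_\ell(L)=\sup_{u\ge0}\{uL-\ell\Lambda(u)\}$, and we allow any real $\ell>0$ in this definition. The following facts come from the definitions and the concavity of $\tanh$ on $[0,\infty)$.

- **(P1)** $\Lambda$ is convex, $\Lambda(0)=0$, and $\Lambda(u)/u$ increases from $h$ to $2\theta$ on $(0,\infty)$.
- **(P2)** $\Lambda(u)\le hu(1+u)$ for all $u>-1/2$.
- **(P3)** $|\Lambda_{(1-\gamma)\theta}(u)|\ge(1-\gamma)^2|\Lambda(u)|$ for $0<\gamma<1$.
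- **(P4)** $h=\Theta(\varepsilon)$ and $\theta\ge\sqrt\varepsilon$. If $u>0$ and $(1+u)\theta\to0$, then $\theta^2\sim2\varepsilon$ and $\Lambda(u)\sim4\varepsilon u(1+u)$.
- **(P5)** $R_\ell(L)$ is nondecreasing in $L$ and nonincreasing in $\ell$, and $cR_\ell(L)=R_{c\ell}(cL)$ for $c>0$.

By (P1), $R_\ell(L)=0$ for $L\le h\ell$ and $R_\ell(L)=\infty$ for $L>2\theta\ell$. In between, it is the Chernoff exponent for a walk on $\mathbb Z$ with odds $e^{2\theta}:1$ to advance by $L/(2\theta)$ in $\ell$ steps.

### 2.3 Resets

In the *reset model* the tester sees one trajectory from $s_0$. At each step, independently with probability $\alpha$, the walk is sent to $s_0$ and the tester is told so. Otherwise the walk moves according to $P$. Let $m^*(n,\varepsilon,\alpha)$ be the length needed to solve (1), for the worst symmetric $Q$ and the worst $s_0$. We parametrize $\alpha$ by the number $u>0$ with
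$$1-\alpha=e^{-\Lambda(u)}. \tag{3}$$

## 3 Distance between Short Words

**Theorem 3.1.** *For every $\delta>0$ there are $c_\delta>0$ and $n_\delta$ such that the following hold for all $n\ge n_\delta$, all symmetric $P,Q$ on $[n]$ with $\mathrm{Dist}(P,Q)\ge\varepsilon$, and all starting states.*

*(a) For every $\ell\ge1$, $\;H^2(\mathcal W_P^\ell,\mathcal W_Q^\ell)\ge c_\delta\, e^{-R_\ell((1+\delta)\ln n)}$.*

*(b) If $\ell\ge(1+\delta)\ln n/h$, then $H^2(\mathcal W_P^\ell,\mathcal W_Q^\ell)\ge1-n^{-c_\delta}$.*

*(c) If $u>0$ and $\Pr[T\ge t]=e^{-t\Lambda(u)}$ for $t=0,1,\dots$, then $\mathbf E_T\,H^2(\mathcal W_P^T,\mathcal W_Q^T)\ge n^{-(1+\delta)u}$.*

Fix $\gamma$ such that $1/\gamma\ge3$ is an integer and $(1+\gamma)(1-\gamma)^{-4}<1+\delta$. Put $\bar\theta=(1-\gamma)\theta$.

We first bound the Laplace transform of every exit time $\tau_B$. This gives (b) and (c), but not (a), because a lifetime with a large Laplace transform might still never be at most $\ell$. For (a) we cut the walk into many stages, speed up each stage by its own change of measure, and let the durations average out.

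**Lemma 3.2.** *Let $B\subseteq[n]$, let $u>-1/2$ with $u\ne0$, and let $z=e^{-\Lambda_{\bar\theta}(u)}$. Then*
$$\sum_{x\in B}\big(\mathbf E_x z^{\tau_B}\big)^{-1/u}\le\frac{16\,|B|}{\gamma^2}.$$

*Proof.* Put $\mu=1+2u$, $c=\cosh\bar\theta$ and $\bar\varepsilon=1-1/c$. Whenever $\cosh\vartheta\le2$,
$$\vartheta\,\frac{d}{d\vartheta}\ln\Big(1-\frac1{\cosh\vartheta}\Big)=\frac{\vartheta\coth(\vartheta/2)}{\cosh\vartheta}\ge1 .$$
Hence $\bar\varepsilon\le(1-\gamma)\varepsilon$.

Since $z\le c<1/(1-\varepsilon)$, the numbers $\phi_x=\mathbf E_xz^{\tau_B}$ are finite. They satisfy $\phi=z(A_B\phi+\kappa)$, where $\kappa=\mathbf 1-A_B\mathbf 1$. For either sign of $u$ we have $(\phi_x-1)/(\mu-1)\le0$. Let $g=\phi^{-1/(2u)}$, so that $\phi=g^{1-\mu}$. We must bound $G=\sum_{x\in B}g_x^2$.

Add a state $\partial$ with $g_\partial=1$, $A_{x\partial}=A_{\partial x}=\kappa_x$ and $A_{\partial\partial}=0$. With sums over $x,y\in B\cup\{\partial\}$ and $\omega_{xy}=\ln(g_x/g_y)$, symmetry gives
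$$S_r:=\sum_{x,y}A_{xy}\,g_x^{1+r}g_y^{1-r}=\sum_{x,y}A_{xy}\,g_xg_y\cosh(r\omega_{xy}).$$
The row sums and the equation for $\phi$ give
$$S_1=G+\sum_{x\in B}\kappa_x\le G+|B|,\qquad S_\mu=\frac Gz+\sum_{x\in B}\kappa_x\phi_x. \tag{4}$$
With vectors restricted to $B$, the bound on $\rho(A_B)$ gives
$$S_1-S_0=\tfrac12\sum_{x,y}A_{xy}(g_x-g_y)^2=(g-\mathbf 1)^{\top}(I-A_B)(g-\mathbf 1)\ge\varepsilon\big(\sqrt G-\sqrt{|B|}\big)^2. \tag{5}$$

Define $F$ on $[1,\infty)$ by
$$F(\cosh\omega)=\frac{\cosh\mu\omega-\cosh\omega}{\mu-1},\qquad\text{so that}\qquad F'(\cosh\omega)=\frac{1}{\mu-1}\Big(\frac{\mu\sinh\mu\omega}{\sinh\omega}-1\Big).$$
Since $x\coth x$ increases for $x>0$, the ratio $\sinh\mu\omega/\sinh\omega$ increases in $\omega>0$ when $\mu>1$ and decreases when $0<\mu<1$. So $F$ is convex in both cases.

Write the tangent of $F$ at $c$ as $x\mapsto a(x-1)-bx$. Evaluating it at $1$, where $F(1)=0$, gives $b\ge0$. Evaluating it at $c$ gives
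$$a\bar\varepsilon-b=\frac{F(c)}c=\frac{1/z-1}{\mu-1}>0.$$
Now sum the tangent inequality at the points $\cosh\omega_{xy}$ with weights $A_{xy}g_xg_y$. By (4),
$$a(S_1-S_0)-bS_1\le\frac{S_\mu-S_1}{\mu-1}\le(a\bar\varepsilon-b)\,G.$$
Using (4), (5) and $0\le b<a\bar\varepsilon$, we get $\varepsilon(\sqrt G-\sqrt{|B|})^2\le\bar\varepsilon\,(G+|B|)$. Therefore
$$\sqrt G-\sqrt{|B|}\le\sqrt{1-\gamma}\,\big(\sqrt G+\sqrt{|B|}\big),$$
which implies $\sqrt G\le4\sqrt{|B|}/\gamma$. ∎

Let $\psi_x(s)=-\ln\mathbf E_xe^{-s\tau_B}$ for $s\ge0$. This function is concave and increasing, and $\psi_x(0)=0$. By (P3), $\psi_x(\Lambda_{\bar\theta}(u))\ge(1-\gamma)^2\psi_x(\Lambda(u))$ for $u>0$. Lemma 3.2 thus gives
$$\sum_{x\in B}\exp\Big((1-\gamma)^2\,\frac{\psi_x(\Lambda(u))}{u}\Big)\le\frac{16|B|}{\gamma^2}\qquad\text{for all }u>0. \tag{6}$$

Let $\mathbf P_x$ be the law of the killed walk from $x$, stopped at time $\tau_B$. The next lemma builds one stage.

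**Lemma 3.3.** *Let $K,t>0$ and $K'=(1-\gamma)^{-2}\big(K+\ln(16\gamma^{-4})\big)$. Suppose that $\Gamma=R_t((1+\gamma)K')$ is finite. Then for all but at most $e^{-K}|B|$ states $x\in B$ there is a law $\mathbf Q_x$ on stopped paths with*
$$\mathbf E_{\mathbf Q_x}\tau_B\le t,\qquad \mathbf Q_x[\tau_B\le t/\gamma]=1,\qquad \mathrm{KL}(\mathbf Q_x\|\mathbf P_x)\le\frac{\Gamma+\ln2}{1-\gamma}.$$

*Proof.* We first show that all but at most $e^{-K}|B|$ states satisfy
$$\psi_x(s)-st\le \Gamma\qquad\text{for all }s\ge0. \tag{7}$$

Suppose $K'\le th$. Let $u\downarrow0$ in (6), so that $\psi_x(\Lambda(u))/u\to h\,\mathbf E_x\tau_B$. All but at most $e^{-K}|B|$ states then have $\mathbf E_x\tau_B\le K'/h\le t$. For these, $\psi_x(s)\le st$ by Jensen's inequality.

Suppose instead that $K'>th$. Since $\Gamma$ is finite, $K'<2\theta t$. By (P1) there is $u^*>0$ with $t\Lambda(u^*)=u^*K'$. For each fixed $u$, (6) shows that at most $\gamma^2e^{-K}|B|$ states have $\psi_x(\Lambda(u))>uK'$. Discard these states for each of the $\gamma^{-2}$ grid points $u=\gamma^2u^*,2\gamma^2u^*,\dots,u^*$. For a remaining state, write $s=\Lambda(u)$ and consider three ranges.

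- If $u\le\gamma u^*$, then $\psi_x(s)\le\gamma u^*K'=(1+\gamma)u^*K'-t\Lambda(u^*)\le \Gamma$.
- If $\gamma u^*\le u\le u^*$, rounding $u$ up to the grid gives $\psi_x(s)-st\le(1+\gamma)uK'-t\Lambda(u)\le \Gamma$.
- If $u\ge u^*$, concavity gives $\psi_x(s)/s\le\psi_x(\Lambda(u^*))/\Lambda(u^*)\le t$.

This proves (7).

Fix a state satisfying (7). We claim that some law $\tilde{\mathbf P}$ has mean duration at most $t$ and $\mathrm{KL}(\tilde{\mathbf P}\|\mathbf P_x)\le \Gamma$. The law proportional to $e^{-s\tau_B}\mathbf P_x$ has mean duration $\psi_x'(s)$ and relative entropy $\psi_x(s)-s\psi_x'(s)$. If $\psi_x'(0)\le t$, take $s=0$. If $\psi_x'(s)=t$ for some $s$, take that $s$.

In the remaining case $\psi'_x>t$ everywhere, so the least possible value of $\tau_B$ is at least $t$. By (7) it equals $t$. Conditioning $\mathbf P_x$ on $\tau_B=t$ then costs relative entropy $\lim_{s\to\infty}(\psi_x(s)-st)\le \Gamma$. This proves the claim.

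Let $\mathbf Q_x$ be $\tilde{\mathbf P}$ conditioned on $E=\{\tau_B\le t/\gamma\}$. This does not raise the mean duration, and $\tilde{\mathbf P}(E)\ge1-\gamma$ by Markov's inequality. Splitting the relative entropy over $E$ and its complement gives
$$\Gamma\ge\mathrm{KL}(\tilde{\mathbf P}\|\mathbf P_x)\ge\tilde{\mathbf P}(E)\,\mathrm{KL}(\mathbf Q_x\|\mathbf P_x)-\ln2,$$
as required. ∎

*Proof of Theorem 3.1.* By (2), all three parts are statements about $\tau$.

(a) We may assume that $R_\ell((1+\delta)\ln n)$ is finite. Put
$$J=\gamma^{-4},\qquad K=\frac{\ln(2n)}J,\qquad t=\frac{\ell}{(1+\gamma)J},$$
and let $K'$ and $\Gamma$ be as in Lemma 3.3. Note that $(1-\gamma)^{-2}Jt\ge\ell$. By (P5) and the choice of $\gamma$, for $n\ge n_\delta$,
$$\frac{J\Gamma}{(1-\gamma)^2}\le R_\ell\Big(\frac{1+\gamma}{(1-\gamma)^2}\,JK'\Big)\le R_\ell\big((1+\delta)\ln n\big). \tag{8}$$
In particular $\Gamma$ is finite.

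Let $B_0=[n]$, and let $B_{j+1}\subseteq B_j$ be the exceptional set when Lemma 3.3 is applied to $B_j$. Then $|B_J|\le ne^{-JK}<1$, so $B_J$ is empty.

Define a law $\mathbf Q$ on paths from $s_0$ in stages. At a state $x\in B_j\setminus B_{j+1}$, draw a path from the law $\mathbf Q_x$ provided for $B_j$. At the end of this stage the walk is dead or lies in $B_i\setminus B_{i+1}$ for some $i<j$, and the next stage starts there. So the walk dies within $J$ stages.

By the strong Markov property, the true law $\mathbf P$ of the killed walk is obtained in the same way from the laws $\mathbf P_x$. The chain rule gives
$$\mathrm{KL}(\mathbf Q\|\mathbf P)\le \frac{J(\Gamma+\ln 2)}{1-\gamma}.$$
Under $\mathbf Q$, given the past, the duration of each stage has mean at most $t$ and second moment at most $t^2/\gamma$. Apply Chebyshev's inequality to the martingale of centred durations, counting unused stages as zero:
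$$\mathbf Q[\tau>\ell]\le\frac{Jt^2/\gamma}{(\gamma Jt)^2}=\gamma .$$
Data processing now gives
$$\mathrm{KL}(\mathbf Q\|\mathbf P)\ge(1-\gamma)\ln\frac1{\mathbf P[\tau\le\ell]}-\ln2.$$
Together with (8), this yields $\ln(1/\mathbf P[\tau\le\ell])\le R_\ell((1+\delta)\ln n)+O_\gamma(1)$.

(b) Apply Lemma 3.2 with $B=[n]$ and $u=-\gamma$. By (P2) and (P3), $\ln z\ge\gamma(1-\gamma)^3h$. Hence
$$\Pr[\tau>\ell]\le z^{-\ell}\,\mathbf Ez^\tau\le\big(16\gamma^{-2}\,n\,e^{-(1-\gamma)^3h\ell}\big)^\gamma .$$
Since $(1-\gamma)^3(1+\delta)>1$, this is at most $n^{-c_\delta}$ for large $n$.

(c) By (6),
$$\Pr[\tau\le T]=\mathbf Ee^{-\Lambda(u)\tau}\ge(16n/\gamma^2)^{-u/(1-\gamma)^2}\ge n^{-(1+\delta)u}$$
for large $n$. ∎

## 4 Identity Testing From Short Trajectories

**Our approach.** We use the sampler of [DDG18], which turns recorded transitions into i.i.d. pairs. Short trajectories may visit the states very unevenly, so we replace its uniform row weights by truncated expected numbers of visits. The pairs are passed to the following tester.

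**Lemma 4.1** ([DKW18]; see [DDG18, Lemma 4.2]). *Given a distribution $q$ on $N$ points, $O(\sqrt N/\eta)$ i.i.d. samples from $p$ suffice to distinguish $p=q$ from $H^2(p,q)\ge\eta$ with error probability at most $1/20$.*

Let $d_i=H^2(P_i,Q_i)$ be the squared Hellinger distance between the $i$-th rows. We need a truncated form of Jayram's approximate chain rule [Jay09], and we include a proof.

**Lemma 4.2.** $\;H^2(\mathcal W_P^\ell,\mathcal W_Q^\ell)\le12\,\mathbf E_Q\min\big(1,\sum_{t<\ell}d_{X_t}\big)$.

*Proof.* Work under $Q$. Let $S=\sum_{t<\ell}d_{X_t}$, $a=\mathbf E\min(1,S)$, and
$$Y_t=\prod_{s<t}\sqrt{P_{X_sX_{s+1}}/Q_{X_sX_{s+1}}}.$$
Given $X_0,\dots,X_t$, the variable $Y_{t+1}$ has mean $Y_t(1-d_{X_t})$ and second moment at most $Y_t^2$.

Let $\sigma$ be the first $t<\ell$ with $Y_t>2$ or $\sum_{s\le t}d_{X_s}>1$, and let $\sigma=\ell$ if there is none. Then
$$1-\mathbf EY_\sigma=\mathbf E\sum_{t<\sigma}Y_td_{X_t}\le2a,\qquad \mathbf E(Y_\sigma-1)^2\le2(1-\mathbf EY_\sigma)\le4a.$$
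If $\sigma<\ell$, there are two cases. Either $Y_\sigma>2$, and then $Y_\sigma\le2(Y_\sigma-1)^2$, or else $Y_\sigma\le2$ and $S>1$. Thus
$$H^2=1-\mathbf EY_\ell\le1-\mathbf EY_\sigma+\mathbf E[Y_\sigma;\sigma<\ell]\le2a+8a+2a,$$
as claimed. ∎

**Lemma 4.3.** *Suppose that independent trajectories start at $s_0$, and that their lengths are i.i.d. copies of a variable $T$ of known law, independent of the walk. Then $k=O(n\ln n/\eta)$ trajectories suffice to distinguish $P=Q$ from $\mathbf E_TH^2(\mathcal W_P^T,\mathcal W_Q^T)\ge\eta$ with error probability at most $1/10$.*

*Proof.* Let $Z_i$ be the number of transitions out of state $i$ in one trajectory. Let $c_i\ge0$ be the least integer with $\Pr_Q[Z_i>c_i]\le\eta/(24n)$. Put $v_i=\mathbf E_Q\min(Z_i,c_i)$ and $v=\sum_iv_i$. The minimality of $c_i$ gives $v_i\ge c_i\eta/(24n)$.

Under the alternative, Lemma 4.2 and a union bound give
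$$\frac\eta{12}\le\mathbf E_Q\min\Big(1,\sum_iZ_id_i\Big)\le\sum_iv_id_i+\frac\eta{24}. \tag{9}$$
If $v=0$, no alternative exists and we accept. Otherwise let $\nu_i=v_i/v$ and run the following test.

> 1. Draw $r=\lfloor kv/4\rfloor$ i.i.d. states from $\nu$. Let $r_i$ be the number of draws of $i$.
> 2. Reject if, for some $i$, the data contain fewer than $r_i$ transitions out of $i$.
> 3. Replace the $j$-th draw of $i$ by the $j$-th recorded transition out of $i$. Test the resulting pairs against $(\nu_iQ_{ij})_{i,j}$ using Lemma 4.1.

We may generate the data from an infinite i.i.d. list of successors for each state. Reading these lists as in Step 3 always gives $r$ i.i.d. samples from $(\nu_iP_{ij})_{i,j}$. They coincide with the tester's samples whenever Step 2 does not reject.

Under the alternative, (9) shows that this distribution is at squared Hellinger distance $\sum_i\nu_id_i\ge\eta/(24v)$ from the reference. Lemma 4.1 needs $O(nv/\eta)$ samples, which is at most $r$.

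It remains to bound the probability that Step 2 rejects when $P=Q$. Only states with $c_i\ge1$ matter. By Chernoff bounds, $r_i>kv_i/2$ has probability at most $e^{-kv_i/12}$. The sum of the $k$ truncated counts $\min(Z_i,c_i)$ is below $kv_i/2$ with probability at most $e^{-kv_i/(8c_i)}$. Both bounds are at most $e^{-k\eta/(288n)}$, and a union bound over $i$ finishes the proof. ∎

**Theorem 4.4.** *For every $\delta>0$ and $n\ge n_\delta$, with $u$ given by (3),*
$$k^*(n,\varepsilon,\ell)\le O_\delta(n\ln n)\,e^{R_\ell((1+\delta)\ln n)},\qquad m^*(n,\varepsilon,\alpha)\le O\big(n^{1+(1+\delta)u}\ln n/\alpha\big).$$

*Proof.* The first bound combines Lemma 4.3 with Theorem 3.1(a).

In the reset model, the segments between resets are independent trajectories whose lengths have the law in Theorem 3.1(c). By Markov's inequality, $100k/\alpha$ steps contain $k$ complete segments with probability at least $0.99$. Apply Lemma 4.3 to the first $k$ segments, with $\eta=n^{-(1+\delta)u}$. ∎

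## 5 A Lower Bound for Identity Testing From Short Trajectories

**Theorem 5.1.** *Fix $0<\delta\le1/2$. For all large $n$ there are a symmetric chain $Q$ on $[n]$ with hitting time $O(n/\varepsilon)$, a state $s_0$, and a family $\mathcal P$ of symmetric chains at distance at least $\varepsilon$ from $Q$, with the following properties.*

*(a) If $|\ln(\varepsilon\ell)|=o(\ln n)$, then $d_{\rm TV}(\mathcal W_P^\ell,\mathcal W_Q^\ell)\le n^{\delta}e^{-R_\ell((1-\delta)\ln n)}$ for every $P\in\mathcal P$.*

*(b) Under the same condition, testing $Q$ against $\mathcal P$ requires at least $n^{1-\delta}e^{R_\ell((1-\delta)\ln n)}$ trajectories of length $\ell$.*

*(c) If the number $u$ in (3) stays in a compact subset of $(0,\infty)$, then testing $Q$ against $\mathcal P$ in the reset model requires length at least $n^{(1-\delta)(1+u)}/\varepsilon$.*

*Proof of Theorem 5.1.* We replace the tree by layers that are completely joined to their neighbours, which allows a non-integer branching ratio. The last layer holds a variant of the multi-edge instance of [DDG18]. We also slow the chain down when $\varepsilon$ is very small, so that the layers fit into $n$ states.

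Let $\beta=\delta/5$, $\varepsilon_0=\max(\varepsilon,n^{-\beta})$ and $\zeta=\varepsilon/\varepsilon_0$. Note that $\zeta\le\varepsilon n^\beta$. Define
$$\cosh\theta_0=\frac1{1-\varepsilon_0},\qquad b=e^{2\theta_0},\qquad p=\frac b{1+b},\qquad q=\frac1{1+b},\qquad D=\Big\lceil\frac{(1-4\beta)\ln n}{2\theta_0}\Big\rceil .$$
Then $e^{\theta_0}\le2+\sqrt3<4$, and $2\le D\le n^{\beta/2}\ln n$ for large $n$.

**Layers.** Split $[n]$ into layers $V_0,\dots,V_D$ of sizes $N_0,\dots,N_D$. Take $N_0=\lceil n^{2\beta}\rceil$ and $N_j=\lceil bN_{j-1}\rceil$ for $0<j<D$. Then increase $N_{D-1}$ by at most $15$ so that the number $N_D$ of remaining states is a multiple of $16$.

Since $N_j\le b^j(N_0+j)+15$ and $b^{D-1}\le n^{1-4\beta}$, the layers below $V_D$ hold $o(n)$ states in total. Write $V_D=[M]\times\mathbb Z_{16}$, where $M\sim n/16$, and call the first coordinate the *group*. Let $s_0\in V_0$.

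Put $q_0=0$ and $q_j=pN_{j-1}/N_j$ for $j\geq1$. Then $q_j\le q$ for all $j$, and $q_j\ge q-16/N_0$ for $0<j<D$.

**Markov Chain $Q$.** From a state in $V_j$, the chain $Q^0$ makes one of the following moves.

- With probability $q_j$ it moves to a uniform state of $V_{j-1}$.
- With probability $q-q_j$ it stays where it is.
- With probability $p$, if $j<D$, it moves to a uniform state of $V_{j+1}$. If $j=D$, it instead *jumps* to a uniform state of $V_D$ outside its own group.

Set $Q=(1-\zeta)I+\zeta Q^0$.

**Family $\mathcal P$.** Choose a label $\sigma_{gg'}=\sigma_{g'g}\in\mathbb Z_{16}$ for each pair of distinct groups. The chain $P^0_\sigma$ differs from $Q^0$ only in its jumps. From $(g,a)$ it picks a uniform group $g'\ne g$ and goes to $(g',\sigma_{gg'}-a)$. Set $P_\sigma=(1-\zeta)I+\zeta P_\sigma^0$.

All these chains are symmetric. Between consecutive layers this holds because $q_j/N_{j-1}=p/N_j$.

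**Lemma 5.2.** *$\mathrm{Dist}(P_\sigma,Q)\ge\varepsilon$ for every $\sigma$, and $Q$ has hitting time $O(n/\zeta)\le O(n/\varepsilon)$.*

*Proof.* Let $A^0$ be the entrywise geometric mean of $P^0_\sigma$ and $Q^0$. It agrees with $Q^0$ except on the jump entries, which sum to $p/4\le pe^{-\theta_0}$ in each row of $V_D$. Let $f=e^{-\theta_0j}$ on $V_j$. Then on $V_j$,
$$\frac{A^0f}{f}\le pe^{-\theta_0}+q_je^{\theta_0}+(q-q_j)\le pe^{-\theta_0}+qe^{\theta_0}=1-\varepsilon_0 .$$
Hence $\rho(A^0)\le1-\varepsilon_0$. The diagonals of $P^0_\sigma$ and $Q^0$ agree, so the geometric mean of $P_\sigma$ and $Q$ is $(1-\zeta)I+\zeta A^0$. Its spectral radius is at most $1-\varepsilon$.

For the hitting time, view the entries of $Q^0$ as conductances. From each state $x$ there is a unit flow of energy $O(1)$ to the uniform distribution on $V_D$:

- If $x\notin V_D$, spread the flow evenly over each higher layer in turn. The energy is at most $(1+D/N_0)/p$.
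- If $x\in V_D$, send $1/N_D$ directly to each state of the other groups. Send $1/N_D$ to each of the other $15$ states of its own group, split evenly over two-jump paths.

By Thomson's principle all effective resistances are $O(1)$. The commute time identity [LP17] bounds the hitting time of $Q^0$ by $O(n)$. Passing to $Q$ multiplies it by $1/\zeta$. ∎

**Lemma 5.3.** *In either observation model, suppose the expected total number of jumps under $Q$ is at most $n/2000$. Then no tester distinguishes $Q$ from $\mathcal P$ with probability $2/3$.*

*Proof.* Choose $\sigma$ uniformly, and reveal each label when it is first used. A jump across a new pair of groups has the same law as under $Q$. So the two data sets can be coupled to agree until some unordered pair of groups is used by a second jump.

Work under $Q$, and condition on the restart times and the sequence of move types. Let $g_j$ and $g'_j$ be the source and target groups of the $j$-th jump. Given everything before it, $g_j'$ is uniform on $M-1$ groups. The source $g_j$ either equals $g'_{j-1}$ or is a fresh uniform group, the latter when the walk has re-entered $V_D$ from below.

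Therefore jump $j$ repeats the pair of jump $j-1$ with probability at most $1/(M-1)$. It repeats the pair of any given earlier jump with probability at most $2/(M-1)^2$. A repeat among the first $(M-1)/10$ jumps thus has probability at most $0.11$.

Since $n/2000\le(M-1)/100$, Markov's inequality shows that more jumps occur with probability at most $0.1$. The total variation distance between the two data laws is therefore at most $0.21<1/3$. ∎

Define $\tilde\Lambda(u)=\ln\big(1-\zeta+\zeta e^{\Lambda_{\theta_0}(u)}\big)$.

**Lemma 5.4.** *Under $Q$ started at $s_0$, for all $u\ge0$ and $t\ge0$, the move from time $t$ to time $t+1$ is a jump with probability at most*
$$\zeta(1+\zeta t)\,\exp\big(t\tilde\Lambda(u)+16\,\varepsilon n^{-\beta}t\big)\,n^{-(1-4\beta)u}.$$

*Proof.* Let $\lambda=2\theta_0u$, and let $w=e^{\lambda j}$ on $V_j$. We have $pe^\lambda+qe^{-\lambda}=e^{\Lambda_{\theta_0}(u)}\ge1$. Checking the cases $j=0$, $0<j<D$ and $j=D$ gives
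$$Q^0w\le\big(e^{\Lambda_{\theta_0}(u)}+16/N_0\big)\,w+\mathbf 1_{V_0}.$$
Since $\zeta/N_0\le\varepsilon n^{-\beta}$, it follows that $\mathbf Ew(X_{t+1})\le \Phi\,\mathbf Ew(X_t)+\zeta$, where $\Phi=\exp(\tilde\Lambda(u)+16\varepsilon n^{-\beta})\ge1$. Thus $\mathbf Ew(X_t)\le(1+\zeta t)\Phi^t$.

A jump has probability at most $\zeta\Pr[X_t\in V_D]\le\zeta e^{-\lambda D}\,\mathbf Ew(X_t)$, and $\lambda D\ge(1-4\beta)u\ln n$. ∎

We next compare $\tilde\Lambda$ with $\Lambda$. If $\varepsilon\ge n^{-\beta}$, they are equal. If $\varepsilon<n^{-\beta}$, then (P4) gives
$$\tilde\Lambda(u)\sim4\zeta\varepsilon_0\,u(1+u)\sim\Lambda(u)\qquad\text{uniformly for }0<u\le n^{\beta/4}. \tag{10}$$

**Parts (a) and (b).** Let $L=(1-\delta)\ln n$. In the case $\varepsilon<n^{-\beta}$, the concave function $uL-\ell\Lambda(u)$ is negative at $u=n^{\beta/4}$, because $\varepsilon\ell\ge n^{-o(1)}$. Its supremum is then attained on $[0,n^{\beta/4}]$. So in both cases $\tilde\Lambda\le\Lambda/(1-\beta)$ on a range of $u$ that determines $R_\ell(L)$. On that range,
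$$(1-4\beta)u\ln n-\ell\tilde\Lambda(u)\ge\frac{uL-\ell\Lambda(u)}{1-\beta}.$$
Sum Lemma 5.4 over $t<\ell$, use $\varepsilon\ell\le n^{o(1)}$ and $\zeta\ell\le n^{\beta+o(1)}$, and optimize over $u$. The expected number of jumps in one trajectory satisfies
$$\xi\le n^{3\beta}e^{-R_\ell(L)}.$$
The words of $P_\sigma$ and $Q$ can be coupled until the first jump, which gives (a). By Lemma 5.3, a tester needs $k\xi>n/2000$, which gives (b).

**Part (c).** Apply Lemma 5.4 at $u'=(1-\beta)u$. By convexity $\Lambda(u')\le(1-\beta)\Lambda(u)$, and $\Lambda(u)\ge hu=\Omega(\varepsilon)$. With (10), this gives
$$\Lambda(u)-\tilde\Lambda(u')-16\varepsilon n^{-\beta}\ge c\varepsilon$$
for a constant $c>0$. A segment survives $t$ steps with probability $e^{-t\Lambda(u)}$, so its expected number of jumps satisfies
$$\xi\le n^{-(1-4\beta)u'}\sum_{t\ge0}\zeta(1+\zeta t)e^{-c\varepsilon t}=O\big(n^{2\beta-(1-\delta)u}\big).$$
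In $m$ steps an expected $1+\alpha m$ segments begin, and each is independent of what precedes it. By Lemma 5.3, a tester needs $(1+\alpha m)\xi>n/2000$. Since $\alpha\le\Lambda(u)=O(\varepsilon)$ by (P2), part (c) follows. This completes the proof of Theorem 5.1. ∎

**Corollary 5.5.** *As $n\to\infty$, the following hold.*

1. *The largest minimal distinguishing length among symmetric pairs at distance at least $\varepsilon$ is $(1+o(1))\ln n/h$.*
2. *If $\varepsilon\to0$ and $\ell\sim a\ln n/(4\varepsilon)$, then $k^*=n^{(1+a)^2/(4a)+o(1)}$ for $0<a\le1$, and $k^*=n^{1+o(1)}$ for $a\ge1$.*
3. *If $\varepsilon=o(1/\ln^2n)$ and $\ell\sim C/\varepsilon$, then $\ln k^*\sim\ln^2n/(16C)$.*
4. *If $\varepsilon=n^{-o(1)}$ and $\ell\sim a\ln n/(2\theta)$, then $k^*$ is infinite for $0<a<1$ and finite for $a>1$.*
5. *If the number $u$ in (3) stays in a compact subset of $(0,\infty)$, then $m^*=n^{1+u+o(1)}/\varepsilon$. For $\varepsilon\to0$ and $\alpha\sim c\varepsilon$, the exponent $1+u$ tends to $(1+\sqrt{1+c})/2$.*

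*Proof.* The upper bound in item 1 is Theorem 3.1(b). For the lower bound, fix a small $\gamma>0$, and take $\ell=\lfloor(1-\gamma)\ln n/h\rfloor$ and $\delta=\gamma^2/20$. Using (P2) at $u=\gamma/4$ gives $R_\ell((1-\delta)\ln n)\ge\gamma^2\ln n/16$. So the total variation distance in Theorem 5.1(a) tends to $0$.

In items 2 and 3, for $L=\Theta(\ln n)$, we have $(1+u)\theta\to0$ throughout $u\le L/(\varepsilon\ell)$. By (P4), the concave function $uL-\ell\Lambda(u)$ is negative at the end of this range. Up to a factor $1+o(1)$ in $\ell$, the rate $R_\ell(L)$ therefore equals
$$\sup_{u\ge0}\{uL-4\varepsilon\ell\,u(1+u)\}=\frac{(L-4\varepsilon\ell)_+^2}{16\,\varepsilon\ell}.$$
Insert this in Theorems 4.4 and 5.1(b) and let $\delta\to0$. For item 2, note that $1+\frac{(1-a)^2}{4a}=\frac{(1+a)^2}{4a}$.

Item 4 holds because $R_\ell(L)$ is infinite for $L>2\theta\ell$ and finite for $L<2\theta\ell$.

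Item 5 combines Theorems 4.4 and 5.1(c) with $\alpha=\Theta(\varepsilon)$. By (P4), the limiting value of $u$ solves $4u(1+u)=c$. ∎

## 6 Open Questions

We have determined the exponent of the cost of restarts. Several finer questions remain.

1. How wide is the transition around $\ell=\ln n/h$? The biased walk suggests a window of order $\sqrt{\ln n}/\varepsilon$.
2. What is $k^*$ when $\varepsilon\ell\le n^{-\Omega(1)}$? Theorem 4.4 still applies, but Theorem 5.1 does not.
3. Theorem 5.1(c) remains true if the resets are hidden from the tester. Does the matching upper bound remain true as well?
4. What is the exponent for two-sample testing, when both chains are unknown and both are seen only through short trajectories from a common state?
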